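\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.57cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BSS}{\mathcal{BSS}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Elementary Proof of the Central Limit Theorem\\
for the Local Fractional Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorems of
Bennedsen, Hounyo, Lunde and Pakkanen for the local fractional bootstrap. The
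data cancel exactly from the studentized bootstrap statistics, which leaves two
power variations of a fractional Brownian motion. Their joint asymptotic
normality follows from one integration by parts on the real line and a weak law
of large numbers. Neither the Breuer--Major theorem nor Hermite expansions nor
Malliavin calculus is used. The proof covers every power $p\geq1$ and every null
value $\alpha_0\in(-\frac12,\frac12)$, shows that the limiting covariance matrix
is invertible, and gives convergence uniformly in the data.
\end{abstract}

\section{Introduction}

The \emph{roughness} of a sample path can be measured by comparing the size of
its increments at two time scales. This is the principle behind the
\emph{change-of-frequency} (COF) estimator, studied for Gaussian processes by
\citet{LR01}. \citet{BNCP13} and \citet{CHPP13} developed its asymptotic theory
for the \emph{Brownian semistationary} ($\BSS$) process
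\begin{equation}\label{eq:bss}
X_t=\int_{-\infty}^t g(t-s)\sigma_s\,dW_s .
\end{equation}
Here $W$ is a Brownian motion, $\sigma$ is a volatility process, and the
roughness index $\alpha\in(-\frac12,\frac12)$ is the exponent of the kernel $g$
at the origin.

To test $H_0:\alpha=\alpha_0$, \citet{BHLP16} introduced the \emph{local
fractional bootstrap}, in which the bootstrap sample is a simulated fractional
Brownian motion (fBm) multiplied by an estimate of the volatility. Their main
result, Theorem 3.1 of that paper, says that the studentized pair of bootstrap
power variations is asymptotically standard normal. Their Theorem 3.2 transfers
this to the bootstrap COF estimator.

The original proof takes its Gaussian limit from the theorem of \citet{BM83}.
That theorem is proved by expanding in Hermite polynomials, truncating the
expansion, and then applying either the method of moments or the fourth moment
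theorem \citep[Chapter 7]{NP12}. For differentiable functions there is a second
route, which goes back to \citet{Stein72} and \citet{NP09}. It reduces the
problem to showing that a certain double sum, called $\Gamma_N$ below, has small
variance. \citet{NZ21}, \citet{NPY19} and \citet{NNP21} bound this variance, for
scalar sequences, by Malliavin calculus together with the Brascamp--Lieb or
Gebelein inequalities, and they obtain rates of convergence. \citet{ADP23} treat
a similar quantity by invoking the vector Breuer--Major theorem of
\citet{Arcones94}.

Our contribution is a proof that needs none of these tools. It has two parts.
First, the volatility estimates cancel from both studentized statistics at each
sample size, so no asymptotic analysis of the data or of random covariance
matrices is required. Second, when the terms of $\Gamma_N$ are grouped by lag,
$\Gamma_N$ becomes a series of ordinary sample means with summable coefficients.
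The variance of each mean tends to zero, and dominated convergence finishes the
argument. We also prove that the limiting covariance matrix is invertible, a
fact that the original argument uses without proof.

Several ingredients are borrowed. For the COF statistic, the cancellation is one
step beyond the formulas by which \citet[Remark 2]{BHLP16} show that their
method is feasible. Our integration by parts is an elementary form of the
divergence representation in \citet[Lemma 2.1]{NZ21}. The passage through a
differential equation for the characteristic function follows \citet{Tik80} and
\citet{NOL08}. The law of large numbers reflects the classical fact that
Gaussian sequences with vanishing correlations are mixing \citep{Mar49}. Each of
these is proved below in the form we need.

Section \ref{sec:setup} defines the bootstrap statistics. Section \ref{sec:main}
states the results, and Section \ref{sec:concl} concludes. Appendix
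\ref{app:corr} records two facts about the correlations of the fBm, and Appendix
\ref{app:proofs} contains the proofs.

\section{Setup, assumptions, and review of the bootstrap}\label{sec:setup}

We write $\Prob^*$ and $\E^*$ for probability and expectation given the data.
For a bootstrap statistic $Z^*$ with values in $\R^k$, put
\[
d^*(Z^*)=\sup_\psi\big|\E^*\psi(Z^*)-\E\psi(\mathcal N)\big|,
\qquad \mathcal N\sim N(0,I_k),
\]
where $\psi$ ranges over the $1$-Lipschitz functions from $\R^k$ to $[-1,1]$.
This is the bounded Lipschitz distance to the standard normal law, and it
metrizes weak convergence. Thus $Z_n^*\overset{d^*}{\to}N(0,I_k)$ in probability
when $d^*(Z^*_n)\to0$ on events whose probability tends to one. We denote the
standard normal density by $\phi$, its $p$-th absolute moment by $m_p$, and
standard deviation by $\sd$. The indices $u,v$ always range over $\{1,2\}$.

\subsection{Power variations and their bootstrap analogues}

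Fix $t>0$, $p\geq1$ and a sequence $\Delta_n\downarrow0$, and let
$N=\lfloor t/\Delta_n\rfloor\geq4$. The power variation of a process $Y$ at lag
$v$ and its normalized version are
\[
V(Y;p,v)=\sum_{j=2v}^{N}
\big|Y_{j\Delta_n}-2Y_{(j-v)\Delta_n}+Y_{(j-2v)\Delta_n}\big|^p,
\qquad
\bar V(Y;p,v)=\Delta_n\tau_v^{-p}\,V(Y;p,v).
\]
The constant $\tau_v=\tau_n(v)>0$ is the standard deviation of the corresponding
second difference of \eqref{eq:bss} when $\sigma\equiv1$. Its value will not
matter.

The following definitions are those of \citet[Section 3]{BHLP16}, in shortened
notation. Let $\alpha_0\in(-\frac12,\frac12)$, and let $B$ be an fBm with Hurst
index $H=\alpha_0+\frac12$, independent of $X$. Let
$s_v=|\widehat\sigma(p,v)|^p$, where the volatility estimate is
\[
\widehat\sigma(p,v)=\big(m_{\beta p}^{-1}\bar V(X;\beta p,v)\big)^{1/(\beta p)}
\]
with $\beta=1$ or any other $\beta>0$. Set
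\[
\bar\mu_v=\E\bar V(B;p,v),\qquad
\lambda_n^{uv}=\Delta_n^{-1}\Cov\big(\bar V(B;p,u),\bar V(B;p,v)\big).
\]
The bootstrap power variations and their estimated covariance matrix are
\[
V_v^*=\frac{s_v}{\bar\mu_v}V(B;p,v),\qquad
\bar V_v^*=\Delta_n\tau_v^{-p}V_v^*,\qquad
\widehat\Sigma^*_{uv}=\lambda_n^{uv}\,
\frac{\bar V_u^*\bar V_v^*}{\bar\mu_u\bar\mu_v}.
\]
The first statistic of interest is
\begin{equation}\label{eq:S}
\widehat{\mathbf S}_n^*=(\widehat\Sigma^*)^{-1/2}\Delta_n^{-1/2}
\begin{pmatrix}\bar V_1^*-\E^*\bar V_1^*\\ \bar V_2^*-\E^*\bar V_2^*\end{pmatrix}.
\end{equation}
As in the original proof, $(\widehat\Sigma^*)^{-1/2}$ is the inverse of the
lower triangular Cholesky factor. Remark \ref{rem:root} covers the symmetric
root.

With $h_p(x)=p^{-1}\log_2x-\frac12$, the bootstrap COF estimator, its centering
and its variance estimator are
\[
\widehat\alpha^*=h_p\Big(\frac{V_2^*}{V_1^*}\Big),\qquad
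\widetilde\alpha=h_p\Big(\frac{\tau_2^ps_2}{\tau_1^ps_1}\Big),\qquad
\widehat V^*=\frac1{(p\log2)^2}\sum_{u,v}
\frac{(-1)^{u+v}\,\widehat\Sigma^*_{uv}}{\E^*\bar V_u^*\;\E^*\bar V_v^*}.
\]
The second statistic of interest is
\begin{equation}\label{eq:T}
T_n^*=\Delta_n^{-1/2}\,
\frac{\widehat\alpha^*-\widetilde\alpha}{\sqrt{\widehat V^*}}.
\end{equation}

\subsection{Assumptions}

\citet{BHLP16} work under their Assumptions 1--3, which are regularity
conditions on $g$, on the associated variogram and on $\sigma$. We do not use
them: $X$ may be any process, and $s_1,s_2$ any nonnegative functions of the
data. We need only that the statistics exist, so we work on the event
\[
A_n=\{s_1>0,\ s_2>0\}.
\]
Outside $A_n$ the matrix $\widehat\Sigma^*$ is singular and $\widetilde\alpha$
is undefined. The original theorems therefore presuppose $\Prob(A_n)\to1$, which
excludes degenerate models such as $\sigma\equiv0$. For the estimates above,
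$A_n$ just says that at each lag some observed second difference is nonzero.

\section{The local fractional bootstrap as a pivot}\label{sec:main}

Divide each power variation of the fBm by its mean:
\[
U_v=\frac{V(B;p,v)}{\E V(B;p,v)},\qquad U=(U_1,U_2)^T,\qquad C_n=N\Var(U).
\]
The vector $U$ is independent of the data, and its entries are almost surely
positive. By self-similarity its law depends only on $(N,p,H)$. Both bootstrap
statistics turn out to be functions of $U$ alone.

\begin{lemma}\label{lem:pivot}
Suppose that $C_n$ is positive definite, with Cholesky factorization
$C_n=L_nL_n^T$. Then, on $A_n$,
\begin{equation}\label{eq:pivot}
\widehat{\mathbf S}_n^*=L_n^{-1}\sqrt N
\begin{pmatrix}1-1/U_1\\1-1/U_2\end{pmatrix},
\qquad
T_n^*=\frac{\sqrt N\,(\log U_2-\log U_1)}
{\sqrt{(-U_1,U_2)\,C_n\,(-U_1,U_2)^T}}.
\end{equation}
\end{lemma}

What remains is an unconditional limit theorem for the fBm.

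\begin{proposition}\label{prop:clt}
For every $p\geq1$ and $H\in(0,1)$ there is a positive definite matrix $C$ such
that $C_n\to C$ and $\sqrt N\,(U_1-1,U_2-1)^T\overset d\to N(0,C)$.
\end{proposition}

Slutsky's lemma now gives the main result.

\begin{theorem}\label{thm:main}
Let $p\geq1$ and $\alpha_0\in(-\frac12,\frac12)$. There are constants
$\varepsilon_n\to0$, depending only on $(N,p,\alpha_0)$, such that for all large
$n$
\[
d^*(\widehat{\mathbf S}_n^*)\leq\varepsilon_n
\quad\text{and}\quad
d^*(T_n^*)\leq\varepsilon_n\qquad\text{on }A_n.
\]
In particular, whenever the statistics are defined with probability tending to
one,
\[
\widehat{\mathbf S}_n^*\overset{d^*}{\to}N(0,I_2)
\quad\text{and}\quad
T_n^*\overset{d^*}{\to}N(0,1)\qquad\text{in probability.}
\]
\end{theorem}

The last display contains Theorems 3.1 and 3.2 of \citet{BHLP16}, the second of
which is stated there for $p\geq2$. It holds whether or not $H_0$ is true.

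\begin{remark}\label{rem:root}
Theorem \ref{thm:main} also holds if \eqref{eq:S} is formed with the symmetric
square root. The two versions differ by a rotation, as shown at the end of
Appendix \ref{app:proofs}.
\end{remark}

\begin{remark}
The original proof compares $\widehat\Sigma^*$ with the exact bootstrap
covariance matrix $\Sigma^*$ of $\Delta_n^{-1/2}(\bar V_1^*,\bar V_2^*)^T$, and
infers consistency from an equality of expectations. That step is not needed
here. Its conclusion follows at once from
$\widehat\Sigma^*_{uv}=U_uU_v\Sigma^*_{uv}$ and $U_v\to1$ in probability.
\end{remark}

\subsection{Consequences for implementation}

By Lemma \ref{lem:pivot}, the bootstrap quantiles of $T_n^*$ depend only on
$(N,p,\alpha_0)$. They can be simulated once and reused for all samples of the
same length. By Theorem \ref{thm:main} they converge to the normal quantiles.
The percentile-$t$ test therefore has the correct asymptotic level whenever the
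studentized COF estimator computed from $X$ is asymptotically standard normal
under $H_0$. That is a separate property of $X$, for which conditions are given
by \citet[Section 4]{CHPP13}.

\section{Conclusion}\label{sec:concl}

The central limit theorem for the local fractional bootstrap comes down to an
exact cancellation, an integration by parts and a law of large numbers. The
Gaussian part of the argument is short for two reasons: second differences of
the fBm have absolutely summable correlations for every $H$, and $|x|^p$ is
locally Lipschitz. The Breuer--Major theorem is designed to work without either
property. We do not recover it in that generality, and we make no claim about
rates of convergence.

\appendix

\section{Expressions for the correlations}\label{app:corr}

Take $B$ to be two-sided, and define
\[
\xi_j^v=\frac{B_{j+v}-2B_j+B_{j-v}}{v^H\sqrt{4-4^H}},\qquad
r_{uv}(k)=\E[\xi_0^u\xi_k^v],\qquad j,k\in\Z.
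\]
The sequence $(\xi_j^1,\xi_j^2)_{j\in\Z}$ is stationary and Gaussian, each
$\xi_j^v$ is standard normal, and
\begin{equation}\label{eq:filter}
\xi_j^2=2^{-H}\big(\xi_{j-1}^1+2\xi_j^1+\xi_{j+1}^1\big).
\end{equation}
(Superscripts on $\xi_j$ always denote the lag.) The covariance function of the
fBm gives
\[
r_{11}(k)=-\frac{|k+2|^{2H}-4|k+1|^{2H}+6|k|^{2H}-4|k-1|^{2H}+|k-2|^{2H}}
{2(4-4^H)}.
\]
The numerator is a fourth difference of $|x|^{2H}$, so it is $O(|k|^{2H-4})$.
Together with \eqref{eq:filter}, this shows that
\begin{equation}\label{eq:summable}
\sum_{k\in\Z}|r_{uv}(k)|<\infty\qquad\text{for all }u,v.
\end{equation}

The function $w(\theta)=\sum_kr_{11}(k)e^{\ii k\theta}$ is therefore continuous.
It is real, and it is not identically zero since $r_{11}(0)=1$. By
\eqref{eq:filter}, $\sum_kr_{uv}(k)e^{\ii k\theta}=b(\theta)^{u+v-2}w(\theta)$,
where $b(\theta)=2^{1-H}(1+\cos\theta)$. For nonzero $a\in\R^2$, Parseval's
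identity gives
\begin{equation}\label{eq:parseval}
\sum_{u,v}a_ua_v\sum_{k\in\Z}r_{uv}(k)^2
=\frac1{2\pi}\int_{-\pi}^{\pi}\big(a_1+a_2b(\theta)^2\big)^2w(\theta)^2\,d\theta>0,
\end{equation}
because $a_1+a_2b^2$ has only finitely many zeros in $[-\pi,\pi]$.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:pivot}]
The definitions give
\[
\bar V_v^*=s_vU_v,\qquad \E^*\bar V_v^*=s_v,\qquad
\widehat\Sigma^*=(N\Delta_n)^{-1}DC_nD,
\quad\text{where }D=\diag(s_1U_1,s_2U_2).
\]
The matrix $(N\Delta_n)^{-1/2}DL_n$ is lower triangular with positive diagonal,
so it is the Cholesky factor of $\widehat\Sigma^*$. Substituting into
\eqref{eq:S} gives the first formula. For the second, substitute into
\eqref{eq:T} the identities
\[
\widehat\alpha^*-\widetilde\alpha=\frac{\log(U_2/U_1)}{p\log2},\qquad
\widehat V^*=\frac{(-U_1,U_2)\,C_n\,(-U_1,U_2)^T}{(p\log2)^2N\Delta_n}.
\qedhere
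\]
\end{proof}

From now on, $f(x)=|x|^p/m_p-1$, and $f'$ is its derivative, with $f'(0)=0$.

\begin{lemma}\label{lem:ibp}
There is a continuous function $q$ of polynomial growth with the following
property. Let $\xi,\eta_1,\dots,\eta_m$ be jointly Gaussian, each standard
normal, and let $F=\sum_lc_lf(\eta_l)$ with $c_l\in\R$. Then, for every $C^1$
function $\psi:\R\to\mathbb C$ with bounded derivative,
\begin{equation}\label{eq:ibp}
\E[f(\xi)\psi(F)]
=\sum_lc_l\,\E[\xi\eta_l]\;\E\big[q(\xi)f'(\eta_l)\psi'(F)\big].
\end{equation}
\end{lemma}

\begin{proof}
Put $q(x)=\phi(x)^{-1}\int_x^\infty f(y)\phi(y)\,dy$, so that $(q\phi)'=-f\phi$.
Since $f\phi$ is even and has integral zero, $q$ is odd. For $x\geq0$ we have
$q(x)=\int_0^\infty f(x+y)e^{-xy-y^2/2}\,dy=O(1+x^p)$. Thus $q$ has polynomial
growth, and integration by parts gives
\[
\E[f(\xi)G(\xi)]=\E[q(\xi)G'(\xi)]
\]
for every locally Lipschitz $G$ such that $G$ and $G'$ have polynomial growth.
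Write $\eta_l=\rho_l\xi+\zeta_l$ with $\rho_l=\E[\xi\eta_l]$. The vector
$(\zeta_l)$ is independent of $\xi$. Condition on it and take
$G(x)=\psi\big(\sum_lc_lf(\rho_lx+\zeta_l)\big)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
Let $\kappa=\|q(\xi)\|_{L^4}\|f'(\xi)\|_{L^4}<\infty$, where $\xi$ is standard
normal. Define $Z_N=(Z_{N,1},Z_{N,2})^T$ by
$Z_{N,v}=N^{-1/2}\sum_{j=1}^Nf(\xi_j^v)$.

\medskip\noindent\textbf{Step 1: the covariance matrix.}
Lemma \ref{lem:ibp} with $\psi(x)=x$ gives
$|\E[f(\xi_0^u)f(\xi_k^v)]|\leq\kappa|r_{uv}(k)|$. By stationarity and
\eqref{eq:summable},
\[
\Var(Z_N)\to C,\qquad\text{where }
C_{uv}=\sum_{k\in\Z}\E[f(\xi_0^u)f(\xi_k^v)].
\]
By self-similarity we may compute $U$ on the integer grid, so that
\[
\sqrt N\,(U_v-1)=\frac N{N-2v+1}\cdot\frac1{\sqrt N}\sum_{j=v}^{N-v}f(\xi_j^v).
\]
The first factor tends to one, and the sum omits at most three terms of
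$Z_{N,v}$. Hence $\sqrt N(U_v-1)-Z_{N,v}\to0$ in $L^2$, and $C_n\to C$.

Fix a nonzero $a\in\R^2$, and put $F_N=a^TZ_N$ and $\gamma_N=\E F_N^2$, so that
$\gamma_N\to a^TCa$. By the Cram\'er--Wold device, it remains to show that
$F_N\overset d\to N(0,a^TCa)$ and that $a^TCa>0$.

\medskip\noindent\textbf{Step 2: integration by parts.}
Apply \eqref{eq:ibp} to each summand of $F_N$, with $F=F_N$, and group the
resulting terms by their lag $k$. This gives
\begin{equation}\label{eq:stein}
\E[F_N\psi(F_N)]=\E[\Gamma_N\psi'(F_N)],
\end{equation}
where
\[
\Gamma_N=\sum_{u,v}a_ua_v\sum_{k\in\Z}r_{uv}(k)M_N^{uv}(k),\qquad
M_N^{uv}(k)=\frac1N\sum_{\substack{1\leq j\leq N\\1\leq j+k\leq N}}
q(\xi_j^u)f'(\xi_{j+k}^v).
\]
Taking $\psi(x)=x$ in \eqref{eq:stein} shows that $\E\Gamma_N=\gamma_N$. Taking
$\psi(x)=e^{\ii yx}$ shows that $\chi_N(y)=\E e^{\ii yF_N}$ satisfies
$\chi_N'(y)=-y\,\E[\Gamma_Ne^{\ii yF_N}]$. Hence
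$|\chi_N'(y)+\gamma_Ny\chi_N(y)|\leq|y|\sd(\Gamma_N)$. Integrating the
derivative of $e^{\gamma_Ny^2/2}\chi_N(y)$, and using $\gamma_N\geq0$, we obtain
\begin{equation}\label{eq:cf}
\big|\chi_N(y)-e^{-\gamma_Ny^2/2}\big|
\leq\frac{y^2}2\sd(\Gamma_N)
\leq\frac{y^2}2\sum_{u,v}|a_ua_v|\sum_{k\in\Z}|r_{uv}(k)|\,
\sd\big(M_N^{uv}(k)\big).
\end{equation}

\medskip\noindent\textbf{Step 3: a law of large numbers at each lag.}
Fix $u,v,k$ and consider the stationary sequence
$Y_j=q(\xi_j^u)f'(\xi_{j+k}^v)$. The correlations in \eqref{eq:summable} tend to
zero. So, as $j\to\infty$, the Gaussian vector
$(\xi_0^u,\xi_k^v,\xi_j^u,\xi_{j+k}^v)$ converges in law to two independent
copies of $(\xi_0^u,\xi_k^v)$. The product $Y_0Y_j$ is a fixed function of this
vector, continuous wherever no coordinate vanishes, and it is bounded in $L^2$
by H\"older's inequality. By continuous mapping and uniform integrability,
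$\E[Y_0Y_j]\to(\E Y_0)^2$. Consequently
\[
\Var\big(M_N^{uv}(k)\big)\leq\frac1N\sum_{|j|<N}|\Cov(Y_0,Y_j)|\to0.
\]
Moreover, $\sd(M_N^{uv}(k))\leq\|Y_0\|_{L^2}\leq\kappa$ for all $N$ and $k$. By
\eqref{eq:summable} and dominated convergence, the right side of \eqref{eq:cf}
tends to zero. Thus $F_N\overset d\to N(0,a^TCa)$.

\medskip\noindent\textbf{Step 4: positive definiteness.}
If $(\xi,\eta)$ is a Gaussian pair of standard normal variables with correlation
$\rho$, then $\E[\eta^2-1\mid\xi]=\rho^2(\xi^2-1)$. Since $m_{p+2}=(p+1)m_p$, it
follows that
\[
\E[f(\xi)(\eta^2-1)]=p\rho^2,\qquad \E[(\xi^2-1)(\eta^2-1)]=2\rho^2.
\]
Hence $Q_N=N^{-1/2}\sum_va_v\sum_{j=1}^N\big((\xi_j^v)^2-1\big)$ satisfies
$\E[F_NQ_N]=\frac p2\E Q_N^2$. By the Cauchy--Schwarz inequality,
\[
\gamma_N\geq\frac{p^2}4\,\E Q_N^2\longrightarrow
\frac{p^2}2\sum_{u,v}a_ua_v\sum_{k\in\Z}r_{uv}(k)^2.
\]
The limit is positive by \eqref{eq:parseval}, so $a^TCa>0$.
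\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:clt}, $C_n$ is positive definite for large $n$, and
$L_n$ converges to the Cholesky factor of $C$. Also $U_v-1=O_{\Prob}(N^{-1/2})$,
so both $\sqrt N(1-1/U_v)$ and $\sqrt N\log U_v$ equal
$\sqrt N(U_v-1)+o_{\Prob}(1)$. By Slutsky's lemma, the right sides in
\eqref{eq:pivot} converge in law to $N(0,I_2)$ and $N(0,1)$. Their laws depend
only on $(N,p,H)$, and on $A_n$ they are the $\Prob^*$-laws of
$\widehat{\mathbf S}_n^*$ and $T_n^*$. Let $\varepsilon_n$ be the larger of
their two bounded Lipschitz distances to these limits.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:root}]
Let $K=(N\Delta_n)^{-1/2}DL_n$ be the Cholesky factor of $\widehat\Sigma^*$, and
let $R_\theta$ denote counterclockwise rotation by $\theta$. Write
$L_n=(l_{uv})$ and $z=\log(U_2/U_1)$, and put
\[
\theta(z)=\arctan\frac{K_{21}}{K_{11}+K_{22}}
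=\arctan\frac{s_2l_{21}}{s_1l_{11}e^{-z}+s_2l_{22}}.
\]
The matrix $KR_{-\theta(z)}$ is symmetric with positive trace and determinant,
so it is the symmetric positive definite root of $KK^T=\widehat\Sigma^*$. The
statistic formed with this root is therefore
$R_{\theta(z)}\widehat{\mathbf S}_n^*$. Differentiation gives
$|\theta'|\leq|\sin\theta\cos\theta|\leq1$ for all $s_1,s_2>0$. The angle
$\theta(0)$ is determined by the data, and $d^*$ is unchanged by such a rotation.
Hence
\[
d^*\big(R_{\theta(z)}\widehat{\mathbf S}_n^*\big)
\leq d^*(\widehat{\mathbf S}_n^*)
+\E^*\min\big\{2,\ |z|\,\|\widehat{\mathbf S}_n^*\|\big\}.
\]
By \eqref{eq:pivot}, the last term does not depend on the data. It tends to zero
because $z\to0$ in probability and $\widehat{\mathbf S}_n^*$ is tight.
\end{proof}

\end{document}
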